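\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[top=2.2cm,bottom=2.2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{bbm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\post}{\hat{\rho}_\lambda}
\newcommand{\ind}{\mathbbm{1}}
\allowdisplaybreaks

\begin{document}

\title{\bf Sparse classification using exponential weighting: lower bounds for the posterior mean under general priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless classification with $n$ observations and $d>n$ features, when an $s$-sparse vector of bounded $\ell_1$ norm separates the classes with unit margin and the Euclidean norm of the features has bounded mean. A draw from the hinge-loss pseudo-posterior with a Student prior is known to have prediction error $O(s\log(d)/n)$. We show that the posterior mean does not inherit this rate, and that redesigning the sparsity prior does not help. Take any prior on the $\ell_1$ ball that gives mass $n^{-O(1)}$ to neighbourhoods of 2-sparse vectors, and any inverse temperature of at least $2n/5$. If $d\geq n\log^2 n$, the worst-case error of the mean is at least of order $1/(\sqrt n\log n)$, already for $s=2$. For exchangeable priors the bound is $1/\sqrt n$, and it covers all monotone losses, all temperatures, posterior medians and thresholded means. For the Student prior with its theoretical tuning, $2\le s\leq n^{1/2-\delta}$ and $d\leq n^{2-\delta}$, the average of $k$ independent draws has worst-case error of exact order $(ks/n)\log(1+\sqrt n/(ks))$, which increases with $k$.
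\end{abstract}

\section{Introduction}

When the number $d$ of features exceeds the sample size $n$, accurate classification requires some structure, and sparsity is the most common choice. For linear classifiers with $s$ nonzero coefficients, the minimax excess risk under a low-noise condition is of order $s\log(de/s)/n$ \cite{AG}. Penalizing the model size attains this rate. The convex logistic Slope estimator is known to attain it under a restricted eigenvalue condition on the design \cite{AG}.

Mai \cite{Mai} proposed an exponentially weighted aggregate (EWA) that combines the empirical hinge loss with the scaled Student prior of \cite{DT1,DT2}. Using PAC-Bayes bounds \cite{Catoni,Alquier}, that paper obtains the rate $s\log(d)/n$ in the noiseless case, with no eigenvalue condition. Its assumption on the design is only a bound on the average Euclidean norm of the features. The guarantee concerns a classifier drawn at random from the pseudo-posterior.

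It is natural to want the same guarantee for the posterior mean. The mean is what EWA denotes in regression \cite{DT2}, it is what an average of Langevin iterates approximates, and in classification it is used as the Bayes point \cite{HGC}. Several results suggest that such an extension should hold. For a convex loss, averaging can only help, and for bounded, Lipschitz and strongly convex losses the mean is an optimal aggregate in expectation \cite{HRW}. For a log-concave posterior, the misclassification risk of the mean is at most $e$ times that of a draw \cite{GNT,BFY}. For the pseudo-posterior of \cite{Mai}, the follow-up paper \cite{Mai2} gives the fast rate for the mean under further conditions, including a bounded loss and quadratic growth of the hinge risk.

We prove that the extension fails in the setting of \cite{Mai}. Our main result applies to every prior on the $\ell_1$ ball that satisfies the prior mass condition behind the PAC-Bayes analysis. No symmetry, independence or tail condition is imposed. If the prior gives mass $e^{-L}$ to neighbourhoods of 2-sparse vectors, with $L\le n^{1/3}$, and $d\geq nL^2$, then the mean has error at least of order $1/(L\sqrt n)$ on some noiseless 2-sparse problem. This holds for the inverse temperature of \cite{Mai} and for all larger ones. For exchangeable priors we remove the factor $L$ and cover other losses and other point estimates. For the Student prior, with $s\leq n^{1/2-\delta}$ and $d\leq n^{2-\delta}$, we find the exact rate for the average of any number of draws. About $\sqrt n/s$ draws are enough to lose the whole benefit of sparsity.

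The closest earlier lower bounds concern penalized least squares. The Lasso \cite{FS}, and some local optimum of every coordinate-separable penalty \cite{ZWJ}, can have prediction error $n^{-1/2}$ on 2-sparse regression problems. Rotation-invariant algorithms are also known not to benefit from sparsity \cite{Ng,GYWB}. Neither line of work covers posterior means under sparsity priors. In the normal means model, the posterior mean can be suboptimal for $\ell_q$ losses with $q<1$, while the posterior median and the full posterior are optimal \cite{JS,CV}. Our results share the underlying cause, namely that an average of sparse vectors need not be sparse. The main difficulty here is that an asymmetric prior may break ties between candidate variables and so keep its mean sparse. We show that a prior which did this on every problem would have total mass greater than one.

Section \ref{sc_problem} introduces the problem and the estimators. Section \ref{sc_results} states the results, and Section \ref{sc_discussion} discusses their scope. All proofs are in Appendix \ref{sc_proof}.

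\section{Problem and method}
\label{sc_problem}

\subsection{Problem statement}

We observe $n$ independent copies $(x_i,Y_i)$ of $(x,Y)\in\mathbb R^d\times\{-1,1\}$, where $d>n$. Coordinates are numbered $0,\ldots,d-1$, and $e_0,\ldots,e_{d-1}$ is the canonical basis. The prediction error and the empirical hinge risk are
$$
R(\beta)=\PP(Y\beta^\top x\leq0),
\qquad
r_n^h(\beta)=\frac1n\sum_{i=1}^n(1-Y_i\beta^\top x_i)_+ .
$$
Let $\mathcal P(s,B)$ be the set of laws such that $\E\|x\|_2\leq B$ and
$$
Y\beta^{*\top}x\geq1\ \text{ almost surely, for some }\beta^*\text{ with }\|\beta^*\|_0\leq s,\ \ \|\beta^*\|_1\leq 39/40 .
$$
The Bayes risk of such a law is zero, so $R$ is also the excess risk. We assume throughout that $B\geq100$.

This is the noiseless setting of \cite{Mai}, rescaled so that the prior lives on the unit $\ell_1$ ball. In the notation of that paper, $B=C_1C_{\rm x}$. Its Assumptions 2 and 3 hold for every law in $\mathcal P(s,B)$. We use its Assumption 1 in population form, as in \cite{Mai2}. For the laws built in our lower bounds, the empirical form $\frac1n\sum_i\|x_i\|_2\leq B$ also holds with probability tending to one.

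\subsection{The pseudo-posterior and its averages}

Given a prior $\pi$ and $\lambda>0$, the pseudo-posterior is
\begin{equation}
\label{eq_post}
\post(d\beta)=Z^{-1}\exp[-\lambda r_n^h(\beta)]\,\pi(d\beta),
\qquad
Z=\int\exp[-\lambda r_n^h]\,d\pi .
\end{equation}
The prior may depend on $n$, $d$ and $B$, but not on the data. The value prescribed in \cite{Mai} for noiseless data is $\lambda=2n/5$. Writing $\mathcal K$ for the Kullback--Leibler divergence, we have
\begin{equation}
\label{eq_free}
Z\post\leq\pi
\qquad\text{and}\qquad
\lambda\int r_n^h\,d\post+\mathcal K(\post,\pi)=\log(1/Z).
\end{equation}
Thus $\log(1/Z)$ is the quantity that a PAC-Bayes analysis has to control.

We denote the posterior mean by $\bar\beta=\int\beta\,\post(d\beta)$, and the average of $k$ independent draws from $\post$ by $\bar\beta_k$. So $\bar\beta_1$ is the classifier studied in \cite{Mai}, and we put $\bar\beta_\infty=\bar\beta$.

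\subsection{The Student prior}

Let $\Theta=\{\beta:\|\beta\|_1\leq1\}$. The prior used in \cite{Mai} is
\begin{equation}
\label{eq_student}
\pi(\beta)\propto\ind_\Theta(\beta)\prod_{j}(\tau^2+\beta_j^2)^{-2}.
\end{equation}
Whenever we use it, we require $2d\tau\leq1/40$. Then every $\beta^*$ above satisfies the condition $\|\beta^*\|_1\leq1-2d\tau$ of \cite{Mai}.

\section{Theoretical results}
\label{sc_results}

Our main result needs one assumption on the prior. Here $L$ is a positive integer.

\begin{assume}
\label{as_mass}
The prior is supported on $\Theta$, and $\pi(\beta_0\geq1/20,\ \beta_j\geq1/20)\geq e^{-L}$ for $j=1,\ldots,d-1$.
\end{assume}

\begin{remark}
Assumption \ref{as_mass} holds if $\pi$ gives mass $e^{-L}$ to the Euclidean ball of radius $1/5$ around each $(e_0+e_j)/4$. By Lemma \ref{lem_student}, the Student prior satisfies it with $L=O(\log(1/\tau))$. The PAC-Bayes analysis itself requires such a condition. If $Y_ix_i$ equals $10e_0$ on half of the sample and $10e_j$ on the other half, then $Z\leq\pi(\beta_0\geq1/20,\beta_j\geq1/20)+e^{-\lambda/4}$. Hence a bound $\log(1/Z)\leq L-1$ on these samples, with $L\leq\lambda/4$, implies the mass condition.
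\end{remark}

\subsection{Bounds for general priors}

\begin{theorem}
\label{thm_general}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\geq n_0$, and let $\pi$ be any prior satisfying Assumption \ref{as_mass} with $L\leq n^{1/3}$. Then there is a law in $\mathcal P(2,B)$ under which, with probability at least $1/2$, simultaneously for all $\lambda\geq2n/5$,
$$
R(\bar\beta)\geq c\,\min\left\{1,\ \frac1L\sqrt{\frac Bn},\ \frac{\sqrt d}{nL^2}\right\}.
$$
\end{theorem}

When $L=O(\log n)$ and $d\geq n\log^2n$, the bound is at least of order $1/(\sqrt n\log n)$. Since it is uniform in $\lambda$, it also applies when $\lambda\geq2n/5$ is chosen from the data.

One could hope to rescue the mean by giving up Assumption \ref{as_mass}. The next result excludes the fast rate under a far weaker condition, which involves a single coordinate.

\begin{corollary}
\label{cor_weak}
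There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\geq n_0$, $d\geq n^{3/2}$ and $\lambda=2n/5$. Let $\pi$ be any prior on $\Theta$ with $\pi(\beta_0\geq1/4)\geq\exp(-n^{1/4})$. Then there is a law in $\mathcal P(2,B)$ under which $R(\bar\beta)\geq cn^{-3/4}$ with probability at least $1/2$.
\end{corollary}

We compare these results with upper bounds. The first inequality below is a standard PAC-Bayes bound, and the estimate for the Student prior follows \cite{DT1,Mai}.

\begin{proposition}
\label{prop_upper}
Let $\pi$ be a prior on $\Theta$, let $\lambda=2n/5$, and put $\mathcal F=\E\log(1/Z)$. For every law in $\mathcal P(s,B)$,
$$
\E\int R\,d\post\leq\frac{4\mathcal F}n,
\qquad
\E R(\bar\beta)\leq\frac{8\mathcal F}n+20\sqrt{\frac Bn}.
$$
For the prior \eqref{eq_student}, $\mathcal F\leq nB\tau\sqrt d+4s\log(1+1/\tau)+1$.
\end{proposition}

\begin{remark}
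Let $B$ be fixed and $n\log^2n\leq d\leq n^{O(1)}$. Taking $\tau=1/(nd)$ in Proposition \ref{prop_upper} shows that Theorem \ref{thm_general} is sharp up to one logarithm. Among priors with $L=O(\log n)$, the best worst-case rate of the mean over $\mathcal P(2,B)$ lies between $1/(\sqrt n\log n)$ and $1/\sqrt n$. A single draw attains $\log(n)/n$.
\end{remark}

\begin{remark}
The gap widens when $B$ grows. Let $d=n^3$, $B=n^{3/2}$ and $\lambda=2n/5$. A draw under the Student prior with $\tau=1/(nd)$ still has expected error $O(\log(n)/n)$ over $\mathcal P(2,B)$. For every prior with $L=O(\log n)$, the worst-case error of the mean stays bounded away from zero.
\end{remark}

\subsection{Improved bounds under exchangeability}

The usual sparsity priors, including the Student, spike-and-slab and horseshoe priors and their hierarchical versions, are invariant under permutations of the coordinates. One law defeats all of them, and it also defeats the usual sparse alternatives to the mean.

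We call $\hat\beta$ a \emph{monotone summary} of a distribution $\rho$ on $\mathbb R^d$ if $\hat\beta_j=\Phi(\rho_j)$ for all $j$, where $\rho_j$ is the $j$th marginal and $\Phi$ is nondecreasing for the stochastic order. Examples are the mean, when it exists, and the coordinatewise median. Either may be followed by hard or soft thresholding at any level.

\begin{theorem}
\label{thm_exch}
Let $100\leq B\leq n$. There is a law in $\mathcal P(2,B)$ under which the following holds with probability at least $1-\exp(-\sqrt{Bn}/40)$. For every exchangeable prior $\pi$ on $\mathbb R^d$, every nonincreasing loss $\ell:\mathbb R\to[0,\infty)$, every $\lambda\geq0$, and every monotone summary $\hat\beta$ of
$$
\rho(d\beta)\propto\exp\Big[-\frac\lambda n\sum_{i=1}^n\ell(Y_i\beta^\top x_i)\Big]\pi(d\beta),
$$
we have $R(\hat\beta)\geq\frac1{30}\sqrt{B/n}$.
\end{theorem}

\begin{remark}
The event in Theorem \ref{thm_exch} does not depend on $\pi$, $\ell$, $\lambda$ or $\Phi$. The bound therefore survives empirical Bayes and cross-validation, and it includes Bayesian logistic regression. It is not caused by misspecification. If the labels are drawn instead from the logistic model with parameter $(2\log n)\beta^*$, each label changes with probability at most $n^{-2}$. The same lower bound, multiplied by $1-2n^{-2}$, then holds for the excess risk, with an extra failure probability of $1/n$.
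\end{remark}

\subsection{Sharp rates for the average of $k$ draws}

We now return to the method and tuning of \cite[Theorem 3]{Mai}. Define the increasing function
$$
\psi_n(u)=\frac un\log\Big(1+\frac{\sqrt n}u\Big),\qquad\psi_n(\infty)=\frac1{\sqrt n}.
$$

\begin{theorem}
\label{thm_sharp}
Fix $\delta\in(0,1/2)$ and $B\geq100$. Use the prior \eqref{eq_student} with $\tau=1/(n\sqrt d)$, and let $\lambda=2n/5$. There are constants $c,C,n_0>0$, depending only on $\delta$ and $B$, such that
$$
c\,\psi_n(ks)\ \leq\ \sup_{\mathcal P(s,B)}\E R(\bar\beta_k)\ \leq\ C\,\psi_n(ks)
$$
whenever $n\geq n_0$, $n<d\leq n^{2-\delta}$, $2\leq s\leq n^{1/2-\delta}$ and $k\in\{1,2,\ldots,\infty\}$. The expectation is over the data and the draws.
\end{theorem}

\begin{remark}
For $k=1$ the rate is $s\log(n)/n$, so the noiseless rate of \cite{Mai} is exact for that method in this range. The rate then grows linearly in $k$, up to the logarithm, and reaches $n^{-1/2}$ when $k$ is of order $\sqrt n/s$. The restriction on $d$ is mild, since the condition $2d\tau<1$ of \cite{Mai} already forces $d<n^2/4$ for this tuning.
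\end{remark}

\section{Discussion and Conclusion}
\label{sc_discussion}

Exponential weighting with the hinge loss attains a fast sparse rate without eigenvalue conditions, but averaging the coefficients loses this property. The loss occurs for every prior on $\Theta$ with the usual mass near sparse vectors. For exchangeable priors, medians and thresholding do not repair it. When little is known about the design, it is safer to keep one draw or to average the predicted labels. The posterior majority vote has error at most $2\int R\,d\post$, so it keeps the fast rate.

These are worst-case statements. Our laws have features that are rarely very large, and we claim nothing about Gaussian designs. The constants in Theorem \ref{thm_general} are far from optimized. We do not know the best dependence on $L$ in that theorem, or whether the exponent $3/4$ in Corollary \ref{cor_weak} can be lowered to $1/2$.

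\appendix
\section{Proofs}
\label{sc_proof}

For a set $J$ of coordinates, write $\beta(J)=\sum_{j\in J}\beta_j$ and $e_J=\sum_{j\in J}e_j$. Both risks depend on $(x,Y)$ only through $z=Yx$. We specify a law by giving the distribution of $z$; then $Y$ is an independent uniform sign and $x=Yz$. We say that $\beta$ misclassifies $z$ if $\beta^\top z\leq0$.

Each law constructed below satisfies $\E\|z\|_2\leq3B/4$ and $\max\|z\|_2=o(Bn)$. By Chebyshev's inequality, this gives the empirical moment bound mentioned in Section \ref{sc_problem}.

\subsection{Proofs for general priors}

\begin{proof}[\bf Proof of Theorem \ref{thm_general}]
The plan is to attach a weight, a kind of prior mass, to each set of coordinates. Merging eight suitable sets multiplies the weight by four. If the mean always predicts well, the union can be shrunk back to the original size while keeping half of its weight. Repeating the two operations produces a weight larger than one.

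Let $c_0>0$ be a small absolute constant and put
$$
h=\Big\lfloor c_0\min\{Ln,\ \sqrt{Bn},\ \sqrt d/L\}\Big\rfloor,\qquad m=8h,\qquad p=\frac1{200Ln},
$$
$$
\eta=\frac1{1000L},\qquad M=\frac{400m}\eta,\qquad N=\frac{16}\eta,\qquad T=10L .
$$
Since $\sqrt d/L\geq n^{1/6}$, we have $h\geq1$ for large $n$, and $hp$ has the order stated in the theorem. Suppose, for a contradiction, that
\begin{equation}
\label{eq_contra}
\PP\big(R(\bar\beta)<hp\ \text{ for some }\lambda\geq2n/5\big)>1/2
\quad\text{for every law in }\mathcal P(2,B).
\end{equation}

\medskip\noindent\textit{Step 1: a pool of coordinates on which the prior is sparse.}

Put each $j\in\{1,\ldots,d-1\}$ in a set $U$ independently with probability $L/M$. Let $\nu(\beta)$ be the number of $j\in U$ with $\beta_j>1/M$, and let $A=\{\beta:\nu(\beta)\leq20L\}$. A vector in $\Theta$ has at most $M$ coordinates above $1/M$. Hence
$$
\E_U e^{\nu(\beta)}\leq(1+(e-1)L/M)^M\leq e^{2L},
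$$
and $\E_U\pi(A^c)\leq e^{-18L}$. Since $h^2L^2\leq c_0^2d$, we also have $\E_U|U|=(d-1)L/M\geq4TNh$ when $c_0$ is small. By the inequalities of Markov and Chebyshev, we can fix $U$ such that
$$
\pi(A^c)\leq4e^{-18L},\qquad|U|>TNh .
$$

For $H\subset U$ and $t\in[1/50,1/25]$, define the weight
$$
W_t(H)=\int_{A\cap\{\beta_0\geq t\}}(\beta(H)-t)_+\,\pi(d\beta)\ \leq1 .
$$
Assumption \ref{as_mass} gives, for every $j\in U$,
\begin{equation}
\label{eq_start}
W_{1/25}(\{j\})\geq\frac{e^{-L}-4e^{-18L}}{100}\geq\frac{e^{-L}}{200}=:w_0 .
\end{equation}
In Steps 2 and 3, $t$ is any number in $[1/50+\eta,1/25]$.

\medskip\noindent\textit{Step 2: merging.}

Let $H_1,\ldots,H_N\subset U$ be disjoint sets with $W_t(H_l)\geq w$ for all $l$. We claim that the union $J$ of some eight of them satisfies $W_{t-\eta}(J)\geq4w$.

Let $I$ be a uniformly random subset of $\{1,\ldots,N\}$ of size eight, and let $J=\bigcup_{l\in I}H_l$. For every $\beta\in\Theta$,
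$$
(\beta(J)-t+\eta)_+\ \geq\ \sum_{l\in I}(\beta(H_l)-t)_+\,
\ind\Big\{\sum_{l'\in I\setminus\{l\}}|\beta(H_{l'})|\leq\eta\Big\}.
$$
Indeed, at most one term on the right is nonzero because $t>\eta$, and each term is at most the left side. Given that $l\in I$, the inner sum has expectation at most $7/(N-1)\leq\eta/2$. The indicator therefore equals one with conditional probability at least $1/2$, and
$$
\E_I(\beta(J)-t+\eta)_+\geq\frac4N\sum_{l=1}^N(\beta(H_l)-t)_+ .
$$
Integrating over $A\cap\{\beta_0\geq t\}$ gives $\E_IW_{t-\eta}(J)\geq4w$, which proves the claim.

\medskip\noindent\textit{Step 3: shrinking.}

Let $J\subset U$ satisfy $|J|\leq m$ and $W_t(J)\geq4w_0$. We claim that some $H\subset J$ with $|H|\leq h$ satisfies $W_{t-\eta}(H)\geq W_t(J)/2$.

Pick $j^*\in J$ and consider the law
$$
z=\begin{cases}
2e_0/t-Me_j,&\text{with probability }p,\text{ for each }j\in J\setminus\{j^*\},\\
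e_J/t,&\text{with probability }n^{-1/4},\\
e_0/t,&\text{otherwise.}
\end{cases}
$$
For small $c_0$ and large $n$, the last point has probability at least $1/2$. The vector $\beta^*=t(e_0+e_{j^*})$ has margin at least one at every point. As $m\leq8c_0\sqrt{Bn}$, for small $c_0$ we have
$$
\E\|z\|_2\leq50+50n^{-1/4}\sqrt m+2mpM
=50+50n^{-1/4}\sqrt m+4000m^2/n\leq3B/4 .
$$
So the law belongs to $\mathcal P(2,B)$.

Let $\mu$ be the finite measure with density $(\beta(J)-t)_+\ind\{\beta\in A,\beta_0\geq t\}$ with respect to $\pi$. Its total mass is $W_t(J)$. A vector $\beta$ at which this density is positive has zero hinge loss at $e_0/t$ and at $e_J/t$. It also has zero loss at $2e_0/t-Me_j$ unless $\beta_j>1/M$, which happens for at most $20L$ indices $j$. Thus $\PP(r_n^h(\beta)>0)\leq20Lnp=1/10$. By Fubini's theorem and Markov's inequality,
\begin{equation}
\label{eq_survive}
\mu\{\beta:r_n^h(\beta)=0\}\geq W_t(J)/2
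\end{equation}
with probability at least $4/5$. For large $n$, with probability at least $9/10$, the sample contains at least $n/4$ copies of $e_0/t$ and at least $n^{3/4}/2$ copies of $e_J/t$.

By \eqref{eq_contra}, we can fix a sample with these properties and a value $\lambda\geq2n/5$ for which $R(\bar\beta)<hp$. Let $H$ consist of $j^*$ and of all $j\in J\setminus\{j^*\}$ such that $\bar\beta$ misclassifies $2e_0/t-Me_j$. Then $|H|\leq h$. From \eqref{eq_survive},
\begin{equation}
\label{eq_Zlower}
Z\int(\beta(J)-t)_+\,d\post\geq W_t(J)/2 .
\end{equation}
In particular $Z\geq2w_0\geq e^{-6L}$. Using $L\leq n^{1/3}$, we obtain the following four bounds for large $n$.
\begin{itemize}
\item[(a)] By Step 1, $\post(A^c)\leq4e^{-12L}\leq\eta/4$.
\item[(b)] If $\beta_0<t-\eta$, the copies of $e_0/t$ give $\lambda r_n^h(\beta)\geq n\eta$. Hence $\post(\beta_0<t-\eta)\leq e^{6L-n\eta}\leq\eta/4$.
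\item[(c)] The copies of $e_J/t$ give $\lambda r_n^h(\beta)\geq n^{3/4}(t-\beta(J))_+$. By \eqref{eq_free}, $\int(t-\beta(J))_+d\post\leq6Ln^{-3/4}\leq\eta/4$.
\item[(d)] For $j\in J\setminus H$ we have $M\bar\beta_j<2\bar\beta_0/t\leq100$. Hence $\bar\beta(J\setminus H)\leq100m/M=\eta/4$.
\end{itemize}
Put $G=A\cap\{\beta_0\geq t-\eta\}$. Since $\beta(H)-t+\eta\leq1$,
\begin{align*}
\int_G(\beta(H)-t+\eta)_+\,d\post
&\geq\int(\beta(H)-t+\eta)\,d\post-\post(G^c)\\
&=\int(\beta(J)-t)_+\,d\post+\eta-\int(t-\beta(J))_+\,d\post-\bar\beta(J\setminus H)-\post(G^c)\\
&\geq\int(\beta(J)-t)_+\,d\post .
\end{align*}
Multiply by $Z$. The left side becomes at most $W_{t-\eta}(H)$, because $Z\post\leq\pi$. The right side becomes at least $W_t(J)/2$, by \eqref{eq_Zlower}. This proves the claim.

\medskip\noindent\textit{Step 4: iteration.}

Let $t_i=1/25-2i\eta$, so that $t_T=1/50$. We prove the following statement by induction on $i=0,\ldots,T$.
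\begin{quote}
For every $F\subset U$ with $|F|\leq(T-i)Nh$, there is $H\subset U\setminus F$ with $|H|\leq h$ and $W_{t_i}(H)\geq2^iw_0$.
\end{quote}
For $i=0$ it follows from $|U|>TNh$ and \eqref{eq_start}. Assume it for some $i<T$, and let $|F|\leq(T-i-1)Nh$. Apply it $N$ times, each time excluding $F$ and the sets already chosen. This gives $N$ disjoint subsets of $U\setminus F$, each of size at most $h$ and with $W_{t_i}\geq2^iw_0$. Step 2 gives $J\subset U\setminus F$ with $|J|\leq m$ and $W_{t_i-\eta}(J)\geq2^{i+2}w_0$. Step 3 gives $H\subset J$ with $|H|\leq h$ and $W_{t_{i+1}}(H)\geq2^{i+1}w_0$, as required.

For $i=T$ we get $1\geq2^Tw_0=(1024/e)^L/200>1$. This contradiction shows that \eqref{eq_contra} is false, which proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_weak}]
Let $K=n^{1/4}$. For $j\geq1$, let $P_j$ be the law under which $z=4(e_j-e_0)$ with probability $K/n$, and $z=4e_0$ otherwise. It belongs to $\mathcal P(2,B)$, with $\beta^*=e_0/4+e_j/2$. If $R(\bar\beta)\geq K/n$ with probability at least $1/2$ under some $P_j$, we are done.

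Otherwise, fix $j$. By Markov's inequality, there is a sample from $P_j$ with at most $4K$ copies of $4(e_j-e_0)$ on which $R(\bar\beta)<K/n$. On this sample $\bar\beta_j>\bar\beta_0$. The hinge loss at $4(e_j-e_0)$ is at most $5$ on $\Theta$, so
$$
Z\geq e^{-8K}\pi(\beta_0\geq1/4)\geq e^{-9K}.
$$
It follows that $\post(\beta_0<1/5)\leq\exp[9K-2(n-4K)/25]=o(1)$, and therefore $\bar\beta_j>\bar\beta_0\geq1/5-o(1)$. Also $\bar\beta_j\leq1/20+\post(\beta_j\geq1/20)$. For large $n$ we conclude that $\post(\beta_0\geq1/20,\beta_j\geq1/20)\geq1/10$.

By \eqref{eq_free}, the prior mass of this event is at least $e^{-9K}/10\geq e^{-10K}$. As $j$ was arbitrary, Assumption \ref{as_mass} holds with $L=\lceil10K\rceil$. Since $d\geq n^{3/2}$, Theorem \ref{thm_general} gives a lower bound of order $n^{-3/4}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop_upper}]
The hinge loss dominates the zero-one loss, so for each $\beta$,
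$$
\E e^{-\lambda r_n^h(\beta)}\leq\big(1-(1-e^{-2/5})R(\beta)\big)^n\leq e^{-nR(\beta)/4}.
$$
Thus $\Gamma=\int e^{nR/4-\lambda r_n^h}d\pi$ satisfies $\E\Gamma\leq1$. Jensen's inequality gives $\frac n4\int R\,d\post\leq\log\Gamma+\log(1/Z)$ and $\E\log\Gamma\leq0$. This proves the first bound.

By convexity and \eqref{eq_free}, $r_n^h(\bar\beta)\leq\lambda^{-1}\log(1/Z)$. The second bound now follows from Lemma \ref{lem_uniform} with $\omega=1$.

Finally, if $\|\beta-\beta^*\|_2\leq2\tau\sqrt d$, then $r_n^h(\beta)\leq2\tau\sqrt d\,\frac1n\sum_i\|x_i\|_2$. Restricting the integral $Z$ to this ball and applying Lemma \ref{lem_student}(i) gives the bound on $\mathcal F$.
\end{proof}

\subsection{Proof for exchangeable priors}

\begin{proof}[\bf Proof of Theorem \ref{thm_exch}]
\textit{Step 1: the law.}

Let $m=\lfloor\sqrt{Bn}/3\rfloor$ and $J=\{1,\ldots,m\}$. Then $33\leq m\leq n/3$ and $m\geq0.32\sqrt{Bn}$. Take
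$$
z=\begin{cases}
6(e_0-me_j),&\text{with probability }1/(4n),\text{ for each }j=2,\ldots,m,\\
6(e_J-e_0),&\text{with probability }m/(4n),\\
6e_0,&\text{otherwise.}
\end{cases}
$$
The vector $\beta^*=(e_0+2e_1)/6$ has margin one at every point, and $\E\|z\|_2\leq6+7m^2/(2n)\leq B/2$.

Call $j\in\{2,\ldots,m\}$ unseen if $6(e_0-me_j)$ is absent from the sample. The number of observations of the first type is binomial with mean at most $m/4$. By Chernoff's bound, it is below $m/2$ with probability at least $1-e^{-m/12}\geq1-e^{-\sqrt{Bn}/40}$. On this event at least $m/2-1$ indices are unseen.

\medskip\noindent\textit{Step 2: unseen indices receive the largest coefficients.}

We use a transposition argument of the classical kind \cite{HPS}. Let $j$ be unseen, let $l\in J$, and let $\sigma$ exchange coordinates $j$ and $l$. Write $\Lambda=d\rho/d\pi$, which is a nondecreasing function of each observed margin.

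Replacing $\beta$ by $\sigma\beta$ leaves all observed margins unchanged, except possibly the one at $6(e_0-me_l)$. From that margin it subtracts $6m(\beta_j-\beta_l)$. Hence, for every bounded nondecreasing $f$,
$$
\big(f(\beta_j)-f(\beta_l)\big)\big(\Lambda(\beta)-\Lambda(\sigma\beta)\big)\geq0 .
$$
Since $\pi$ is invariant under $\sigma$, integration gives $2\int(f(\beta_j)-f(\beta_l))\,d\rho\geq0$. So $\rho_j$ stochastically dominates $\rho_l$, and $\hat\beta_j\geq\hat\beta_l$. Summing over $l\in J$ gives $m\hat\beta_j\geq\hat\beta(J)$.

\medskip\noindent\textit{Step 3: conclusion.}

If $\hat\beta(J)\leq\hat\beta_0$, then $\hat\beta$ misclassifies $6(e_J-e_0)$. Otherwise $m\hat\beta_j>\hat\beta_0$ for every unseen $j$, and $\hat\beta$ misclassifies all the corresponding points. In both cases
$$
R(\hat\beta)\geq\frac{m/2-1}{4n}\geq\frac1{30}\sqrt{\frac Bn}.
$$
\end{proof}

\subsection{Proof for sharp rates}

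\begin{proof}[\bf Proof of Theorem \ref{thm_sharp}]
In this proof $\hat\beta=\bar\beta_k$. Constants $C$ and terms $o(1)$ depend only on $\delta$ and $B$. For large $n$ we have $2d\tau\leq1/40$. By \eqref{eq_free} and Proposition \ref{prop_upper}, every law in $\mathcal P(s,B)$ satisfies
\begin{equation}
\label{eq_fit}
n\,\E\int r_n^h\,d\post+\E\,\mathcal K(\post,\pi)\leq Cs\log n .
\end{equation}
Note also that $s\log(n)/n\leq\psi_n(s)/\delta\leq\psi_n(ks)/\delta$.

\medskip\noindent\textit{Step 1: the upper bound.}

Proposition \ref{prop_upper} covers $k=\infty$, so let $k$ be finite. Let $S$ and $Q$ be as in Lemma \ref{lem_student}(ii). That lemma, \eqref{eq_fit} and the Donsker--Varadhan inequality $\int f\,d\post\leq\mathcal K(\post,\pi)+\log\int e^fd\pi$ give
$$
\E\int S\,d\post\leq Cs,\qquad\E\int Q\,d\post\leq Cs\log n .
$$
In each of the $k$ draws, set to zero the coordinates of absolute value at most $1/n$. Let $\gamma\in\Theta$ be the average of the resulting vectors, and put $\zeta=n\|\hat\beta-\gamma\|_2$. Then $\E\|\gamma\|_0\leq Cks$ and $\E\zeta^2\leq Cs\log n$.

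Let $X=\frac1n\sum_i\min(\|x_i\|_2,n)$, so that $\E X^2\leq B^2+B$. The loss $\phi$ of Lemma \ref{lem_uniform} is 1-Lipschitz with values in $[0,1]$. Therefore
$$
R(\hat\beta)\leq R^\phi(\gamma)+\frac{B\zeta}n,
\qquad
r_n^\phi(\gamma)\leq r_n^h(\hat\beta)+\frac{(1+\zeta)X}n .
$$
We apply Lemma \ref{lem_uniform} to $\gamma$, bound $\E r_n^h(\hat\beta)$ by convexity and \eqref{eq_fit}, and bound $\E[(1+\zeta)X]$ by the Cauchy--Schwarz inequality. For every $\omega\in(0,1]$ this gives
$$
\E R(\hat\beta)\leq C\Big(\frac{s\log n}n+\frac{ks}n\log\frac1\omega+\sqrt{\frac\omega n}\Big).
$$
Take $\omega=(1+y)^{-2}$ with $y=\sqrt n/(ks)$. The second term equals $2\psi_n(ks)$. The third equals $\frac{ks}n\frac y{1+y}\leq\psi_n(ks)$. This proves the upper bound.

\medskip\noindent\textit{Step 2: the law for the lower bound.}

Put
$$
g=s-1,\qquad m_0=\Big\lfloor\frac{\sqrt n}{200g}\Big\rfloor,\qquad K=\min(k,m_0),\qquad m=4\big\lceil\sqrt{Km_0}\,\big\rceil,
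$$
$$
\mu=\log\frac m{2K},\qquad p=1-e^{-\mu/n},\qquad b=\frac{19}{20g},\qquad M=1600gm .
$$
For large $n$ we have $m_0\geq\sqrt n/(400g)\geq n^\delta/400$ and $\mu/(2n)\leq p\leq\mu/n$. Moreover $m\le4m_0$ and $4\sqrt{Km_0}\leq m\leq8\sqrt{Km_0}$. Since $\log(4\sqrt y)\leq y\log4$ for $y\geq1$, it follows that
\begin{equation}
\label{eq_mu}
\mu\geq\tfrac12\log(1+m_0/K),\qquad m^2\mu\leq90m_0^2 .
\end{equation}

Choose disjoint sets $J_1,\ldots,J_g\subset\{1,\ldots,d-1\}$ of size $m+1$, and one index $j_a$ in each $J_a$. Call the other $gm$ indices in these sets decoys. Take
$$
z=\begin{cases}
40e_0-Me_j,&\text{with probability }p,\text{ for each decoy }j,\\
e_{J_a}/b,&\text{with probability }1/(g\sqrt n),\text{ for each }a=1,\ldots,g,\\
40e_0,&\text{otherwise.}
\end{cases}
$$
The first two types have total probability $o(1)$. The vector $\beta^*=e_0/40+b\sum_ae_{j_a}$ is $s$-sparse, has $\ell_1$ norm $39/40$, and has margin one at every point. By \eqref{eq_mu},
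$$
\E\|z\|_2\leq40+\frac{\sqrt{m+1}}{b\sqrt n}+\frac{1600g^2m^2\mu}n\leq45 .
$$

Let $U_a$ consist of $j_a$ and the unseen decoys in $J_a$, meaning those whose point is absent from the sample. Put $u_a=|U_a|$. Each decoy is unseen with probability $2K/m$, and these events are pairwise negatively correlated. So $u_a-1$ has mean $2K$ and variance at most $2K$. Cantelli's inequality gives
\begin{equation}
\label{eq_unseen}
\PP(u_a\geq K+1)\geq\frac{(K+1)^2}{2K+(K+1)^2}\geq\frac23 .
\end{equation}

\medskip\noindent\textit{Step 3: a draw puts most of its weight on the sets $U_a$.}

For $\beta\in\Theta$, let $\sigma_a=\sum_{j\in U_a}(\beta_j)_+$. For $j\in U_a$, put $w_j(\beta)=(\beta_j)_+/\sigma_a$, with $w_j(\beta)=1/u_a$ if $\sigma_a=0$. Define
$$
D(\beta)=\sum_a\sum_{j\in U_a}(bw_j(\beta)-\beta_j)_+,
\qquad
\Delta(\beta)=\sum_a(b-\beta(J_a))_+ .
$$
From the definition of $w_j$,
$$
D(\beta)\leq\sum_a\sum_{j\in J_a}(-\beta_j)_++\sum_a(b-\sigma_a)_+ .
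$$
The first sum is at most $1/40+\Delta/2$, because $\|\beta\|_1\leq1$ and $\sum_a\beta(J_a)\geq19/20-\Delta$. For the second, let $j$ be a seen decoy and let $\ell_j$ be the hinge loss of $\beta$ at its point. Then $\beta_j\leq(40+\ell_j)/M$, and the $\ell_j$ add up to at most $nr_n^h(\beta)$. So the second sum is at most $\Delta+1/40+nr_n^h(\beta)/M$.

By Chernoff's bound, with probability $1-o(1)$ each point $e_{J_a}/b$ occurs at least $\sqrt n/(2g)$ times. On that event $\Delta(\beta)\leq2\sqrt n\,r_n^h(\beta)$, and in any case $\Delta\leq2$. By \eqref{eq_fit},
\begin{equation}
\label{eq_D}
\E\int D\,d\post\leq\frac1{20}+\frac{Cs\log n}{\sqrt n}+\frac{C\log n}m+o(1)=\frac1{20}+o(1).
\end{equation}

\medskip\noindent\textit{Step 4: the average spreads this weight over many decoys.}

Let $\bar w_j$ and $\bar D$ be the averages of $w_j$ and $D$ over the $k$ draws, or their posterior means if $k=\infty$. The columns of the design indexed by $U_a$ are identical, so $\post$ is invariant under permutations of $U_a$. Conditionally on the data, for $j\in U_a$,
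$$
\E\bar w_j=\frac1{u_a},\qquad\E\bar w_j^2\leq\frac1{u_a^2}+\frac1{ku_a}.
$$
We use the inequality $\min(w,1/K)\geq w-Kw^2/4$. When $u_a\geq K+1$, it shows that the conditional mean of $\min(\bar w_j,1/K)$ is at least $1/(2u_a)$. In that case $U_a$ contains at least $u_a/2$ decoys. By \eqref{eq_unseen},
\begin{equation}
\label{eq_spread}
\E\sum_{j\text{ unseen decoy}}\min(\bar w_j,1/K)\geq\frac g6 .
\end{equation}

Let $N$ be the number of decoys whose point is misclassified by $\hat\beta$. Every other unseen decoy has $\hat\beta_j\leq40/M$, and so $b\bar w_j\leq(b\bar w_j-\hat\beta_j)_++40/M$. By convexity, the sum in \eqref{eq_spread} is at most $N/K+(\bar D+1/40)/b$. With \eqref{eq_D}, we obtain for large $n$
$$
\frac{\E N}K\geq\frac g6-\frac{20g}{19}\Big(\frac3{40}+o(1)\Big)\geq\frac g{12}.
$$
Together with \eqref{eq_mu}, this gives
$$
\E R(\hat\beta)\geq p\,\E N\geq\frac{gK}{48n}\log\Big(1+\frac{m_0}K\Big).
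$$
If $k\leq m_0$, the right side is at least a constant times $\psi_n(ks)$, since $g\geq s/2$ and $m_0\geq\sqrt n/(400s)$. If $k>m_0$, it is at least a constant times $n^{-1/2}\geq\psi_n(ks)$.
\end{proof}

\subsection{Proof of auxiliary lemmas}

Part (i) of the first lemma is a variant of the translation argument of \cite{DT1}.

\begin{lemma}
\label{lem_student}
Let $\pi$ be the prior \eqref{eq_student}, with $2d\tau\leq1/40$.
\begin{itemize}
\item[(i)] If $\|\beta^*\|_0\leq s$ and $\|\beta^*\|_1\leq39/40$, then $\pi(\|\beta-\beta^*\|_2\leq2\tau\sqrt d)\geq\frac34(1+1/\tau)^{-4s}$.
\item[(ii)] Let $\tau=1/(n\sqrt d)$. Put $S(\beta)=\sum_j\ind\{|\beta_j|>1/n\}$ and $Q(\beta)=n^2\sum_j\beta_j^2\ind\{|\beta_j|\leq1/n\}$. Then $\int\exp(\frac12S\log d+Q)\,d\pi\leq\frac43e^3$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\pi_0$ be the product measure whose marginals have density $\frac2\pi\tau^3(\tau^2+t^2)^{-2}$. Under $\pi_0$, each coordinate has second moment $\tau^2$ and exceeds $\tau u$ in absolute value with probability at most $u^{-3}$. The set $F=\{\xi:\|\xi\|_2\leq2\tau\sqrt d\}$ has $\pi_0(F)\geq3/4$. On $F$ we have $\|\xi\|_1\leq2d\tau$, so both $F$ and $\beta^*+F$ lie in $\Theta$.

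Since $\tau^2+(t+u)^2\leq(1+|u|/\tau)^2(\tau^2+t^2)$, translation by $\beta^*$ divides the density of $\pi_0$ by at most $(1+1/\tau)^{4s}$. As $\pi(\beta^*+F)\geq\pi_0(\beta^*+F)$, this proves (i).

For (ii), we have $\pi\leq\frac43\pi_0$, and the integral under $\pi_0$ factorizes. Using $e^y\leq1+2y$ on $[0,1]$, each factor is at most $1+2n^2\tau^2+\sqrt d\cdot d^{-3/2}=1+3/d$.
\end{proof}

The second lemma combines symmetrization with a negative offset, as in \cite{LRS}, with random rounding in the spirit of Maurey's method \cite{Pisier}.

\begin{lemma}
\label{lem_uniform}
Let $\phi(u)=\min\{1,(1-u)_+\}$, $R^\phi(\beta)=\E\phi(Y\beta^\top x)$ and $r_n^\phi(\beta)=\frac1n\sum_i\phi(Y_i\beta^\top x_i)$. For every law in $\mathcal P(s,B)$ and every $\omega\in(0,1]$,
$$
\E\sup_{\beta\in\Theta}\Big\{R^\phi(\beta)-3r_n^\phi(\beta)-\frac{4\|\beta\|_0}n\log\frac1\omega\Big\}\leq20\sqrt{\frac{B\omega}n}.
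$$
\end{lemma}

\begin{proof}
Let $z_1,\ldots,z_{2n}$ be independent copies of $Yx$, which are nonzero by the margin condition. Let $\epsilon_1,\ldots,\epsilon_n$ be independent uniform signs. With $a_i=\phi(\beta^\top z_i)$, define
$$
\Xi(\beta)=\sum_{i=1}^n\big[2\epsilon_i(a_{n+i}-a_i)-(a_{n+i}+a_i)\big].
$$
Replace $R^\phi$ by the average over $z_{n+1},\ldots,z_{2n}$, using Jensen's inequality, and exchange $z_i$ with $z_{n+i}$ at random. This shows that the left side in the lemma is at most
$$
\frac1n\E\sup_{\beta\in\Theta}\{\Xi(\beta)-4\|\beta\|_0\log(1/\omega)\}.
$$
Condition on the $z_i$. Since $\cosh u\leq e^{u^2/2}$ and $(a_{n+i}-a_i)^2\leq a_{n+i}+a_i$, we have $\E_\epsilon e^{\Xi(\beta)/2}\leq1$ for every $\beta\in\mathbb R^d$.

Put $V=\sum_{i\leq2n}\|z_i\|_2$ and $v_j=V^{-1}\sum_{i\leq2n}z_{ij}^2/\|z_i\|_2$, so that $\sum_jv_j=1$. Coordinates with $v_j=0$ do not affect $\Xi$ and may be discarded. Fix $K>0$ and let $h_j=1/(K^2v_j)$. Let $\mathcal N$ be the set of $\beta'$ with $\beta_j'\in h_j\mathbb Z$ for all $j$ and $\|\beta'\|_1\leq2$. Then
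$$
\sum_{\beta'\in\mathcal N}\omega^{2\|\beta'\|_0}
\leq e^{2K\omega}\prod_j\Big(1+2\omega^2\sum_{l\geq1}e^{-K\omega h_jl}\Big)
\leq e^{2K\omega}\prod_j(1+2K\omega v_j)\leq e^{4K\omega}.
$$
By Jensen's inequality,
\begin{equation}
\label{eq_net}
\E_\epsilon\max_{\beta'\in\mathcal N}\{\Xi(\beta')-4\|\beta'\|_0\log(1/\omega)\}\leq8K\omega .
\end{equation}

Now let $\beta\in\Theta$. Round each $\beta_j$, independently and without bias, to one of the two nearest points of $h_j\mathbb Z$, leaving grid points unchanged. The result $\beta'$ satisfies $\|\beta'\|_0\leq\|\beta\|_0$, $\E\|\beta'\|_1\leq1$ and ${\rm Var}(\beta_j')\leq h_j|\beta_j|$. By the Cauchy--Schwarz inequality,
$$
\E\sum_{i\leq2n}|(\beta-\beta')^\top z_i|
\leq\sum_{i\leq2n}\Big(\sum_jz_{ij}^2h_j|\beta_j|\Big)^{1/2}
\leq V\Big(\sum_jv_jh_j|\beta_j|\Big)^{1/2}\leq\frac VK .
$$
Hence some outcome satisfies $\|\beta'\|_1+\frac KV\sum_i|(\beta-\beta')^\top z_i|\leq2$. This outcome lies in $\mathcal N$, and $\Xi(\beta)\leq\Xi(\beta')+6V/K$.

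Combining this with \eqref{eq_net} and $\E V\leq2nB$, the left side in the lemma is at most $8K\omega/n+12B/K$. The best choice of $K$ gives $2\sqrt{96B\omega/n}\leq20\sqrt{B\omega/n}$.
\end{proof}

\end{document}
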